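\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\nb}{{\bar n}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vth}{\vartheta}
\newcommand{\T}{^{\intercal}}
\newcommand{\ol}{\overline}
\newcommand{\tqed}{\hfill$\triangleleft$}

\begin{document}

\title{Continuous Time Identification of Undermodeled Linear Systems:\\
A Self-Tuning Observer with an A Priori Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
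\maketitle

\begin{abstract}
An adaptive observer of lower order than the plant cannot be exact. We ask how good a model it can be guaranteed to learn. For any model order $\nb$ we construct a continuous time observer with $9\nb+4$ states that adapts its own filter poles during a single experiment. The plant is any stable SISO LTI system, of unknown and possibly infinite order. Signals are bounded and stationary, and the input has unit power. Two sensors read the output. Their noises may have any color and power, provided they are uncorrelated with each other and with the input. One sensor suffices if the noise spectrum is proportional to the input spectrum. From any stable initial filter, and for sufficiently small gains, the poles remain stable and converge. If the input has the spectrum of white noise passed through a known first order lag, the limiting rms model error is at most the $(\nb+1)$st Hankel singular value, plus a prescribed tolerance. No method can guarantee a smaller multiple of this value. If the input spectrum is unknown, and its ratio to that spectrum varies by a factor of at most $\kappa$, the error is at most $\sqrt\kappa$ times the optimal $\cH^\infty$ error of order $\nb$, plus the tolerance.
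\end{abstract}

\section{Introduction}

Ghadieh and Broucke \cite{GB1} propose to identify linear systems with operations available to a nervous system: stable filters, running covariances and gradient laws, all in continuous time and without stored data. The order $\nb$ of their observer need not equal the plant order $n$. When $\nb\ge n$, the observer supports an exact model. When $\nb<n$ it supports none, and it serves only to signal that $\nb$ should be increased. They leave open the choice of the filter polynomial $f$, and they report that strong noise defeats their order estimate.

For a limb, a flexible structure, or any plant with a delay, $\nb<n$ is the normal situation. The question is then whether a small observer can learn a good small model. There are two obstacles. If $f$ is fixed, the learning problem is convex, but its solution may be no better than the zero model even though an excellent model of order $\nb$ exists. If $f$ is adapted by descent on the output error, it may stop at a local minimum that is almost as poor. This paper gives an adaptation law for $f$ that avoids both obstacles.

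\subsection{Literature Review}

The observer of \cite{GB1} originates in \cite{K77,KL96}. The sequel \cite{GB2} identifies order and parameters in one run, assuming $\nb\ge n$. The choice of fixed filter poles from a known pole region is studied in \cite{LLMC25}.

Adapting the poles is the subject of adaptive IIR filtering, where stability of the adapted filter, local minima and undermodeling are long-standing difficulties \cite{J84,R95}. Hardt, Ma and Recht \cite{HMR18} prove that projected gradient descent succeeds for plants in the model class under a phase condition on the denominator. Spectral filtering \cite{HLSZZ18} avoids nonconvexity by learning a larger predictor, which is not a model of order $\nb$.

The closest line of work concerns the Steiglitz--McBride method \cite{SM65} and its online form \cite{FJ86}. For plants in the model class and white noise, Stoica and S\"oderstr\"om \cite{SS81} proved local convergence, and global convergence at high signal-to-noise ratio; see also \cite{EGH16}. For undermodeled plants with white input and white noise, Regalia and Mboup \cite{RM96} proved that the error at a \emph{stationary point} is at most the Hankel singular value $\sigma_{\nb+1}$. Existence of stationary points is treated in \cite{RMA97}. These results do not say that an undermodeled trajectory ever reaches a good model. We know of no earlier adaptive identifier with $O(\nb)$ states that has such a guarantee for every stable plant and every stable initial filter.

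Several ingredients are borrowed. Matching output covariances goes back to Mullis and Roberts \cite{MR76}. The use of $|f|^2$ as the variable, with a noncausal fit, underlies the quasi-convex model reduction of Sou, Megretski and Daniel \cite{SMD08}. Our Lyapunov function is the Itakura distortion \cite{I75}, used in the manner of mirror descent \cite{NY83}. Dead zones \cite{PN82} and averaging \cite{SB89} are standard in adaptive control.

\subsection{Contributions}

Section~\ref{sec:under} contains the key observation, Proposition~\ref{prop:key}. Whatever the current filter, the measured covariances satisfy an inequality involving the denominator of every good reduced model. Theorem~\ref{thm:avg} turns this into an error bound along every trajectory of an averaged adaptation law. For white signals seen through a first order lag, and a nominal initial filter, the squared error averaged over adaptation time $\tau$ is at most
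\[
\sigma_{\nb+1}^2+\frac{\nb\log4}{\tau}.
\]
The last term does not depend on the plant. The bound of \cite{RM96} is the case of a constant trajectory.

Section~\ref{sec:observer} contains the main result, Theorem~\ref{thm:main}, which concerns the actual time-varying observer. Under Assumptions~\ref{as:plant} and~\ref{as:signals}, which allow unknown coloring of input and noise, and for small gains, its poles converge and its model obeys an a priori error bound. It needs no positive real condition, projection, stability test or bound on the plant order.

Section~\ref{sec:examples} shows that the constant in the Hankel bound is optimal, and that neither the covariance of a fixed observer nor output error descent yields any bound of this kind. Proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}

Fix $a>0$ and an integer $\nb\ge1$. We write transfer functions in the variable
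\[
z=\frac{a-s}{a+s},
\]
which maps the right half plane onto the unit disc and preserves the order of a rational function. Nothing is sampled. For a function $X$ on the unit circle, let
\[
\int X:=\frac1{2\pi}\int_{-\infty}^{\infty}X(z(j\omega))\,\frac{2a}{a^2+\omega^2}\,d\omega .
\]
This is the mean of $X$ over the circle. Put $\langle X,Y\rangle=\int X\ol Y$, $\|X\|^2=\int|X|^2$, and $\|X\|_S^2=\int S|X|^2$ for a weight $S$. The Hardy space $\cH^2$ is the closed span of $1,z,z^2,\dots$. A real transfer function is \emph{stable} if it is a constant plus the Laplace transform of an integrable function on $[0,\infty)$. We write $x_+=\max\{x,0\}$.

As in \cite[Definition~1]{GB1}, a signal is \emph{stationary} if it is bounded and piecewise continuous, and at each lag its correlations over $[t_0,t_0+T]$ converge as $T\to\infty$, uniformly in $t_0\ge0$, to a limit independent of $t_0$. A scalar stationary signal $v$ has \emph{density} $S$ if its power spectral density is $S\cdot2a/(a^2+\omega^2)$. For stable $X$ and $Y$, the mean of $(Xv)(Yv)$ is then $\int SX\ol Y$, again with uniform convergence. This follows by dominated convergence, as in \cite[Proposition~1.6.2]{SB89}.

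We call $v$ \emph{flat} if $S\equiv1$. This is the spectrum of white noise after the lag $\sqrt{2a}/(s+a)$. By Weyl's equidistribution theorem, one flat signal is the filtered impulse train $2\sqrt a\sum_{0\le i\le t}\cos(i^2)e^{-a(t-i)}$.

\subsection{Filters}

Let $\cF\subset\RR^\nb$ be the open set of real polynomials $f=1+f_1z+\dots+f_\nb z^\nb$ with no zero in $|z|\le1$, and put $f_0=1$. For $f\in\cF$, the polynomial $(s+a)^\nb f(z)$ in $s$ is Hurwitz of degree $\nb$. Let $(F(f),G)$ be the controllable canonical pair of its monic multiple. The choice $f=1$ places all poles at $-a$.

For a signal $v$ we use the filter of \cite{GB1}, with readouts
\begin{equation}\label{eq:filter}
\dot\xi_v=F(f)\xi_v+Gv,\qquad v_i=C_i(f)\begin{bmatrix}\xi_v\\ v\end{bmatrix},\qquad i=0,\dots,\nb .
\end{equation}
Here $C_i(f)$ is the row vector, smooth in $f$, for which the transfer function from $v$ to $v_i$ is $z^i/f$. When $f$ varies in time, \eqref{eq:filter} defines $v_i$. Introduce
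\[
\cK_f=\operatorname{span}\{z^i/f:0\le i\le\nb\},\qquad
\cM_f=\operatorname{span}\{z^i/|f|^2:|i|\le\nb\},\qquad
B_f=z^\nb\ol f/f .
\]
The real elements of $\cK_f$ are the proper models with denominator $f$. The function $B_f=\sum_if_{\nb-i}z^i/f$ is stable and all-pass. Let $P(f)$ be the Gram matrix of $z/f,\dots,z^\nb/f$. It is real and positive definite.

\begin{lemma}\label{lem:basic}
Let $f\in\cF$. Let $\alpha$ be a complex polynomial of degree at most $\nb$, with constant term $1$ and no zero in $|z|\le1$. Put $V(f)=\|\alpha/f\|^2$.
\begin{enumerate}[label=(\roman*)]
\item If $R\in\cH^2$ is orthogonal to $\cK_f$, then $R/\ol f\in z^{\nb+1}\cH^2$.
\item The functions $z^i/f$ $(0\le i\le\nb)$ and $\ol{z^i/f}$ $(1\le i\le\nb)$ form a basis of $\cM_f$. The functions $z^i/f$ $(0\le i\le\nb)$ and $B_fz^i/f$ $(1\le i\le\nb)$ form a basis of $B_f\cM_f$.
\item $|\alpha/f|^2=V(f)+g+\ol g$ for some $g\in\operatorname{span}\{z/f,\dots,z^\nb/f\}$.
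\item $1\le V(f)\le4^\nb\|1/f\|^2$, and the sublevel sets of $V$ are compact subsets of $\cF$.\tqed
\end{enumerate}
\end{lemma}

\subsection{Hankel Singular Values}

For a stable $H=\sum h_iz^i$, the Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $(h_{i+l+1})_{i,l\ge0}$. They coincide with the usual Hankel singular values of $H(s)$.

\begin{theorem}[Adamjan, Arov and Krein \cite{AAK71}]\label{thm:aak}
For stable $H$,
\[
\sigma_{\nb+1}=\inf\|H-\beta/\alpha-A\|_\infty .
\]
The infimum is over $\alpha$ as in Lemma~\ref{lem:basic}, polynomials $\beta$ of degree at most $\nb$, and bounded $A$ with $\ol A\in\cH^2$.\tqed
\end{theorem}

\section{Problem Statement}

The input is $u$ and the measured outputs are
\[
y=Hu+d,\qquad y'=Hu+d',
\]
up to a bounded, piecewise continuous transient that tends to zero.

\begin{assumption}\label{as:plant}
The plant $H$ is SISO and stable. Its order $n$ may be infinite.\tqed
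\end{assumption}

\begin{assumption}\label{as:signals}
The signals satisfy the following.
\begin{enumerate}[label=(A\arabic*)]
\item $(u,d,d')$ is stationary, and $d,d'$ are uncorrelated with $u$ at all lags.
\item $u$ has a density $S$ with $\int S=1$ and $0<S_-\le S\le S_+<\infty$.
\item Either there are two sensors, $d$ and $d'$ are uncorrelated at all lags, and we put $N=0$; or there is one sensor, $d'=d$, and $d$ has a bounded density $N$.\tqed
\end{enumerate}
\end{assumption}

The observer is given none of $H$, $n$, $S$, $N$. Define
\[
\kappa=\frac{S_+}{S_-},\qquad \nu=\operatorname{ess\,sup}\frac NS,\qquad \delta=\nu-\int N\ge0 .
\]
Note that $1/S_-\le\kappa$. For a flat input we take $\kappa=1$. We have $\delta=0$ with two sensors, and also with one sensor when $N$ is proportional to $S$, whatever the noise power. The benchmark is
\begin{equation}\label{eq:Delta}
\Delta_\nb=
\begin{cases}
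\sigma_{\nb+1},&\text{if $u$ is flat},\\[2pt]
\inf\{\|H-H_\circ\|_\infty:\ H_\circ\text{ stable, rational, of order}\le\nb\},&\text{otherwise}.
\end{cases}
\end{equation}
For rational $H$ the second quantity lies between $\sigma_{\nb+1}$ and $\sum_{i>\nb}\sigma_i$ \cite{G84}. Both vanish when $\nb\ge n$.

\begin{problem}
Find a continuous time observer with $O(\nb)$ states that learns a stable, proper model $\hat H$ of order at most $\nb$ whose rms output error $\|H-\hat H\|_S$ is bounded in terms of $\Delta_\nb$.\tqed
\end{problem}

\section{Undermodeled Plant}\label{sec:under}

\subsection{A Covariance Inequality}

For $f\in\cF$, let $H_f$ be the orthogonal projection of $H$ onto $\cM_f$ in the norm $\|\cdot\|_S$, and let
\[
e(f)=\|H-H_f\|_S .
\]
The fit $H_f$ may be noncausal. However, $B_fH_f$ is stable and has the same magnitude, so a signal with density $S|H_f|^2$ can be generated online. The residual $e(f)$ controls the error of the best causal model.

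\begin{lemma}\label{lem:causal}
$\min_{X\in\cK_f}\|H-X\|_S^2\le\kappa\,e(f)^2$. If $u$ is flat, then $H_f\in\cK_f$.\tqed
\end{lemma}

\begin{definition}
A \emph{comparator} is a function $H_\circ=\beta/\alpha+A$ as in Theorem~\ref{thm:aak}, where $A=0$ unless $u$ is flat. Its error is $\Delta_\circ=\|H-H_\circ\|_\infty$.\tqed
\end{definition}

For every $\lambda>0$ there is a comparator with $\Delta_\circ^2\le\Delta_\nb^2+\lambda$. Comparators appear only in the analysis.

\begin{prop}\label{prop:key}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signals} hold. For every comparator and every $f\in\cF$,
\begin{equation}\label{eq:key}
\int S\,\Big|\frac\alpha f\Big|^2\big(|H|^2-|H_f|^2\big)\ \le\ \Delta_\circ^2\int S\,\Big|\frac\alpha f\Big|^2 .
\end{equation}
\tqed
\end{prop}

Both sides of \eqref{eq:key} are linear in $|\alpha|^2$, with coefficients that are measurable covariances. Putting $f$ in place of $\alpha$ gives $e(f)^2\le\Delta_\circ^2$. So whenever the current filter is worse than the comparator, the data supply a hyperplane that separates $|f|^2$ from $|\alpha|^2$, however far apart the two are.

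\subsection{Averaged Adaptation of the Poles}

Define the residual power, the spectral mismatch, and its filtered moments:
\begin{equation}\label{eq:star}
\begin{gathered}
m_\star(f)=e(f)^2+\int N,\qquad D_f=S\big(|H|^2-|H_f|^2-m_\star(f)\big)+N,\\
c_{\star i}(f)=\int\frac{z^i}{f}\,D_f,\qquad i=1,\dots,\nb .
\end{gathered}
\end{equation}
The quantities $m_\star$ and $c_\star$ are real and smooth in $f$. By Pythagoras' theorem, $\int D_f=0$. Consider the law
\begin{equation}\label{eq:avg}
\frac{df}{d\tau}=-P(f)^{-1}c_\star(f).
\end{equation}

\begin{prop}\label{prop:lyap}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signals} hold. For a comparator, put $V(f)=\|\alpha/f\|^2$ and $\rho(f)=\|\alpha/f\|_S^2/V(f)\in[S_-,S_+]$. Along \eqref{eq:avg},
\[
\frac{d}{d\tau}\log V\ \le\ \rho(f)\big(\Delta_\circ^2+\nu-m_\star(f)\big)=\rho(f)\big(\Delta_\circ^2+\delta-e(f)^2\big).
\]
\tqed
\end{prop}

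For an initial filter $f^\circ\in\cF$, let
\[
L=\nb\log4+\log\|1/f^\circ\|^2 .
\]
If all initial poles are at $-a$, then $L=\nb\log4$.

\begin{theorem}\label{thm:avg}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signals} hold. The solution of \eqref{eq:avg} from any $f^\circ\in\cF$ exists and stays in $\cF$ for all $\tau\ge0$. For every $\tau>0$,
\[
\min_{0\le r\le\tau}e(f(r))^2\le\Delta_\nb^2+\delta+\frac{\kappa L}{\tau},
\qquad
\frac1\tau\int_0^\tau e(f(r))^2\,dr\le\kappa\Big(\Delta_\nb^2+\delta+\frac L\tau\Big).
\]
\tqed
\end{theorem}

\begin{remark}
Let $u$ be flat and $N$ constant. By Lemmas~\ref{lem:basic}(i) and~\ref{lem:causal}, $(z^i/f)(H-H_f)$ is orthogonal to $H_f$. Hence $c_{\star i}=\langle z^iH/f,\,H-H_f\rangle$, the correlation of $y_i$ with the output error. This is the Steiglitz--McBride direction, so the equilibria of \eqref{eq:avg} are the stationary points of that method. For a constant solution, Theorem~\ref{thm:avg} gives the bound $e(f)\le\sigma_{\nb+1}$ of \cite{RM96}. For colored inputs the two laws differ.\tqed
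\end{remark}

\section{Self-Tuning Observer}\label{sec:observer}

Theorem~\ref{thm:avg} uses exact averages, and it does not assert that $f$ converges. We now realize \eqref{eq:avg} with measured signals and obtain convergence from a dead zone that finds its own width.

Use four copies of \eqref{eq:filter}, driven by $y$, $u$, $\tilde u$ and $\hat y$, where
\begin{equation}\label{eq:signals}
\begin{gathered}
\tilde y=\sum_{i=0}^\nb f_{\nb-i}\,y_i,\qquad \tilde u=\sum_{i=0}^\nb f_{\nb-i}\,u_i,\\
\psi=(u_0,\dots,u_\nb),\qquad \phi=(\psi,\tilde u_1,\dots,\tilde u_\nb),\qquad \hat y=\theta\T\phi .
\end{gathered}
\end{equation}
The first two copies are the observer of \cite{GB1}. For constant $f$, we have $\tilde y=B_fy$ and $\tilde u=B_fu$. The next stage consists of two gradient laws and two covariance filters:
\begin{subequations}\label{eq:fast}
\begin{align}
\dot\theta&=\gamma\,(\tilde y-\hat y)\,\phi,\\
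\dot b&=\gamma\,(y-b\T\psi)\,\psi,\\
\dot m&=\gamma\,(y'y-\hat y^2-mu^2),\\
\dot c_i&=\gamma\,(y'y_i-\hat y\,\hat y_i-m\,u\,u_i-c_i),\qquad i=1,\dots,\nb .
\end{align}
\end{subequations}
The last stage moves the poles while the residual power $m$ exceeds a level $\vth$:
\begin{subequations}\label{eq:slow}
\begin{align}
\dot f&=-\veps\gamma\,(m-\vth)_+\,P(f)^{-1}c,& f(0)&=f^\circ,\\
\dot\vth&=\veps\gamma\,(m-\vth)_+\,\eta^2\exp(-\vth/\eta),&\vth(0)&=0 .
\end{align}
\end{subequations}
Here $\gamma,\veps>0$ are gains and $\eta>0$ is a tolerance. There are $9\nb+4$ states. No matrix need be inverted online, since $P(f)^{-1}$ is the Schur--Cohn matrix of $f$, whose entries are quadratic in the $f_i$. The model at time $t$ is
\[
\hat H_t=\frac{b_0(t)+b_1(t)z+\dots+b_\nb(t)z^\nb}{1+f_1(t)z+\dots+f_\nb(t)z^\nb}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signals} hold. Fix $\eta>0$, any $f^\circ\in\cF$, and any initial values of the filter states and of $(\theta,b,m,c)$. There is $\gamma_\star>0$, depending on these data, the plant and the signals, such that the following hold for all $\gamma,\veps\in(0,\gamma_\star)$.
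\begin{enumerate}[label=(\roman*)]
\item The solution of \eqref{eq:filter}, \eqref{eq:signals}--\eqref{eq:slow} exists and is bounded on $[0,\infty)$, and $f(t)$ stays in a compact subset of $\cF$.
\item $f(t)\to f_\infty\in\cF$ and $\vth(t)\to\vth_\infty$.
\item With $K=4+\log(\kappa(L+2))$,
\[
\limsup_{t\to\infty}\|H-\hat H_t\|_S^2\ \le\ \kappa\Big(\vth_\infty+\eta-\int N\Big)\ \le\ \kappa\big(\Delta_\nb^2+\delta+K\eta\big).
\]
\end{enumerate}
In particular, if $u$ is flat and $\delta=0$, then $\limsup_{t\to\infty}\|H-\hat H_t\|^2\le\sigma_{\nb+1}^2+K\eta$.\tqed
\end{theorem}

The link between Theorems~\ref{thm:avg} and~\ref{thm:main} is a tracking lemma. Write $p=(\theta,b,m,c)$ and $p_\star(f)=(\theta_\star,b_\star,m_\star,c_\star)(f)$. Here $\theta_\star$ is the vector for which the transfer function from $u$ to $\hat y$ is $B_fH_f$; it exists and is unique by Lemma~\ref{lem:basic}(ii). The vector $b_\star$ minimizes $\|H-b/f\|_S$, where $b$ is read as a polynomial.

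\begin{lemma}\label{lem:track}
Suppose Assumptions~\ref{as:plant} and~\ref{as:signals} hold. Fix a compact set $\cQ\subset\cF$ and initial values of $p$ and the filter states. There is $C>0$ such that for each $\zeta\in(0,1)$ there are $T,\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $t_1\le\infty$, and let $f:[0,t_1)\to\cQ$ be Lipschitz with $|\dot f|\le\gamma_0\gamma$. Then the solution of \eqref{eq:filter}, \eqref{eq:signals}, \eqref{eq:fast} is bounded on $[0,t_1)$, with $|p|\le C$, and
\[
|p(t)-p_\star(f(t))|\le\zeta\qquad\text{for }T/\gamma\le t<t_1 .
\]
\tqed
\end{lemma}

\begin{remark}
The limit $\vth_\infty$ can replace the rank test in the order assignment algorithm of \cite{GB1}. Take two sensors and a target $\lambda>0$. Run the observer for $\nb=1,2,\dots$, each time with gains as in Theorem~\ref{thm:main}, until $\vth_\infty+\eta\le\lambda$. By (iii), the final model has limiting squared error at most $\kappa\lambda$, and the search stops no later than the first $\nb$ with $\Delta_\nb^2+K\eta\le\lambda$. This remains meaningful when $n=\infty$ and at any noise power.\tqed
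\end{remark}

\begin{remark}
The scope of Theorem~\ref{thm:main} should be noted. We do not estimate $\gamma_\star$, so the explicit rate in Theorem~\ref{thm:avg} is a rate in adaptation time only. The dead zone may take an adaptation time exponential in $1/\eta$ to close. Condition (A2) excludes pure multisines, and stationarity in our sense excludes Gaussian sample paths. The benchmark is \eqref{eq:Delta}, which for some plants is much larger than the best rms error of order $\nb$.\tqed
\end{remark}

\section{Sharpness and Examples}\label{sec:examples}

In this section $u$ is flat and there is no noise.

\subsection{The Constant Is Optimal}

\begin{prop}\label{prop:sharp}
Let $H=z^n$ with $n>\nb$. Then $\sigma_{\nb+1}=1$, and every stable rational $\hat H$ of order at most $\nb$ satisfies $\|H-\hat H\|^2\ge1-\frac{\nb+1}{n+1}$.\tqed
\end{prop}

Letting $n\to\infty$ shows that no method, even one that knows $H$, can guarantee an error of $\lambda\sigma_{\nb+1}$ with $\lambda<1$.

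\subsection{A Fixed Filter Fails}

\begin{prop}\label{prop:fixed}
Fix $f\in\cF$ and $\lambda>0$. There is a stable rational $H$ with $\|H\|=1$ and $\sigma_{\nb+1}\le\lambda$ such that $H$ and $-H$ produce the same zero lag covariance of $(\xi_y,y,\xi_u,u)$.\tqed
\end{prop}

Any model computed from this covariance, for instance by least squares, has error at least $1$ for one of the two plants. So no fixed choice of $f$ makes this covariance sufficient in the undermodeled case.

\subsection{Output Error Descent Fails}

Take $\nb=1$, $0<x<1$, $\lambda=\sqrt{1-x^2}$, and
\[
H=\lambda\Big(z+\frac{z^4}{1-xz}\Big).
\]
For $f=1-qz$, the functions $1$ and $\sqrt{1-q^2}\,z/f$ are an orthonormal basis of $\cK_f$. Therefore
\[
e(f)^2=1+\lambda^2-\lambda^2(1-q^2)\Big(1+\frac{q^3}{1-xq}\Big)^2 .
\]
This has a strict local minimum at $q=0$, with value $1$. On the other hand, $H$ differs from the first order model $\lambda x^{-4}/(1-xz)$ by a polynomial of modulus at most $\lambda(1+4x^{-4})$. Hence $\sigma_2\to0$ as $x\to1$. Descent on the output error, started near $q=0$, ends with error $1$. The law \eqref{eq:avg}, started at $q=0$, has average squared error at most $\sigma_2^2+(\log4)/\tau$.

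\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) The $i$th Fourier coefficient of $R/\ol f$ is $\langle R,z^i/f\rangle$, which vanishes for $0\le i\le\nb$. For $i<0$ we have $\langle R,z^i\rangle=0$ and $z^i/f=z^i-\sum_{l=1}^\nb f_lz^{i+l}/f$. The coefficient therefore vanishes by downward induction on $i$.

(ii) The functions $z^i/f=z^i\ol f/|f|^2$, $0\le i\le\nb$, and their conjugates lie in $\cM_f$. The first group is independent and has only nonnegative Fourier modes. The second is independent and has only negative modes. Together they number $2\nb+1=\dim\cM_f$. Since $\cM_f$ is closed under conjugation, the conjugates of this basis also form a basis. Multiplying them by $B_f$ and using $B_f\ol{z^i/f}=z^{\nb-i}/f$ gives the second claim.

(iii) The function $|\alpha/f|^2$ is real and smooth with mean $V$, so it equals $V+g+\ol g$ with $g\in z\cH^2$. Now
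\[
fg=|\alpha|^2/\ol f-Vf-f\ol g .
\]
The right side has no Fourier mode above $\nb$, and the left side has none below $1$. Thus $fg\in\operatorname{span}\{z,\dots,z^\nb\}$.

(iv) The function $\alpha/f\in\cH^2$ has constant term $1$, so $V\ge1$. Also $\alpha=\prod_{i=1}^\nb(1-x_iz)$ with $|x_i|<1$, so $0<|\alpha|\le2^\nb$ on the circle. This gives the upper bound. By the same factorization, any sequence in $\cF$ has a subsequence converging to a polynomial $f$ with no zero in the open disc. If $V$ is bounded along the sequence, Fatou's lemma gives the same bound for $\int|\alpha/f|^2$. Then $f$ has no zero on the circle, so $f\in\cF$.

\subsection{Proof of Lemma~\ref{lem:causal}}

In the unweighted inner product, both $H$ and $\cK_f$ are orthogonal to $\ol{z^i/f}$ for $i\ge1$. By Lemma~\ref{lem:basic}(ii), the unweighted projection $X$ of $H$ onto $\cM_f$ lies in $\cK_f$. If $u$ is flat, $X=H_f$. In general,
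\[
\|H-X\|_S^2\le S_+\|H-X\|^2\le S_+\|H-H_f\|^2\le\kappa\,e(f)^2 .
\]

\subsection{Proof of Proposition~\ref{prop:key}}

Put $w=|\alpha/f|^2$ and $R=H-H_f$. We claim that
\begin{equation}\label{eq:orth}
\int S\,wH_\circ\ol R=0 .
\end{equation}
The function $w\beta/\alpha=\beta\ol\alpha/|f|^2$ lies in $\cM_f$, so it is orthogonal to $R$ with weight $S$. It remains to treat $A$, in which case $S\equiv1$. By Lemma~\ref{lem:causal}, $R\in\cH^2$, and $R$ is orthogonal to $\cK_f$. Lemma~\ref{lem:basic}(i) gives
\[
wR=\frac\alpha f\cdot\ol\alpha\cdot\frac{R}{\ol f}\in z\cH^2 ,
\]
because $z^\nb\ol\alpha$ is a polynomial. Since $A$ has no positive Fourier modes, $\langle A,wR\rangle=0$. This proves \eqref{eq:orth}.

Now $|H|^2-|H_f|^2=2\operatorname{Re}(H\ol R)-|R|^2$. By \eqref{eq:orth}, the left side of \eqref{eq:key} equals
\[
\int Sw\Big(2\operatorname{Re}\big((H-H_\circ)\ol R\big)-|R|^2\Big)\le\int Sw\,|H-H_\circ|^2\le\Delta_\circ^2\int Sw .
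\]

\subsection{Proof of Proposition~\ref{prop:lyap}}

By Lemma~\ref{lem:basic}(iii), $w=|\alpha/f|^2=V+g+\ol g$ with $g=\sum_{i=1}^\nb g_iz^i/f$. Let $X=\sum_{i=1}^\nb(df_i/d\tau)\,z^i/f$ be the logarithmic derivative of $f$. Equation \eqref{eq:avg} says that $\langle z^i/f,X\rangle=-c_{\star i}$, so $\langle g,X\rangle=-\int gD_f$. Since $X\in z\cH^2$, we have $\langle w,X\rangle=\langle g,X\rangle$. Therefore
\[
\frac{dV}{d\tau}=-2\operatorname{Re}\langle w,X\rangle=\int(g+\ol g)D_f=\int wD_f ,
\]
where the last step uses $\int D_f=0$. By \eqref{eq:key} and $N\le\nu S$,
\[
\int wD_f\le(\Delta_\circ^2+\nu-m_\star)\int Sw .
\]
Divide by $V$, and note that $\nu-m_\star=\delta-e(f)^2$.

\subsection{Proof of Theorem~\ref{thm:avg}}

Fix a comparator. By Proposition~\ref{prop:lyap}, $\log V$ grows at most linearly in $\tau$. By Lemma~\ref{lem:basic}(iv), the solution stays in a compact subset of $\cF$ on bounded intervals, so it exists for all $\tau\ge0$. Since $\log V\ge0$ and $\log V(f^\circ)\le L$, integration gives
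\[
\int_0^\tau\rho\,\big(e^2-\Delta_\circ^2-\delta\big)\,dr\le L .
\]
If $\min e^2>\Delta_\circ^2+\delta$, this implies $S_-\tau(\min e^2-\Delta_\circ^2-\delta)\le L$. In all cases it implies $S_-\int_0^\tau e^2\,dr\le S_+\tau(\Delta_\circ^2+\delta)+L$. Use $1/S_-\le\kappa$ and take the infimum over comparators, on which $L$ does not depend.

\subsection{Proof of Lemma~\ref{lem:track}}

\emph{The averaged system.} Freeze $f$ and $p$, and start the filters from rest at time $0$. The right sides of \eqref{eq:fast}, divided by $\gamma$, then have time averages that converge uniformly in the starting time. The signals involved depend continuously on $(f,p)$ in the supremum norm. Hence the convergence is also uniform for $(f,p)$ in compact sets.

By Lemma~\ref{lem:basic}(ii), the transfer functions from $u$ to $\phi$ form a basis of $B_f\cM_f$. By (A2), the covariances $R_\phi(f)$ and $R_\psi(f)$ are positive definite. Using (A1), (A3) and $|B_f|=1$, the averaged equations in the time $r=\gamma t$ are
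\begin{align*}
\frac{d\theta}{dr}&=-R_\phi\,(\theta-\theta_\star),&
\frac{dm}{dr}&=\int\big(S|H|^2+N-S|Y_\theta|^2\big)-m,\\
\frac{db}{dr}&=-R_\psi\,(b-b_\star),&
\frac{dc_i}{dr}&=\int\frac{z^i}f\big(S|H|^2+N-S|Y_\theta|^2-mS\big)-c_i ,
\end{align*}
where $Y_\theta$ is the transfer function from $u$ to $\hat y$. Since $|Y_{\theta_\star}|=|H_f|$, the equilibrium is $p_\star(f)$. This system is a cascade of exponentially stable linear systems with polynomial couplings. Its solutions are therefore bounded and converge to $p_\star(f)$, uniformly over $f\in\cQ$ and bounded sets of initial values.

Let $U$ be a ball containing $p(0)$ and the closed unit neighborhood of $p_\star(\cQ)$. Choose $C$ so that all averaged solutions starting in $U$ satisfy $|p|\le C-1$. Given $\zeta$, choose $T$ so that they are within $\zeta/2$ of $p_\star(f)$ for $r\ge T$.

\emph{One window.} The matrices $F(f)$, $f\in\cQ$, form a compact set of Hurwitz matrices. For small $\gamma_0$, the slowly varying system $\dot\xi=F(f(t))\xi$ is thus exponentially stable with uniform constants. To see this, use $\xi\T\Pi(f)\xi$ with $F\T\Pi+\Pi F=-I$. As long as $|p|\le C$, the filter states are therefore bounded independently of $\gamma$, and $\dot p=O(\gamma)$.

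Consider a window of length at most $2T/\gamma$, starting at a time $t'$ with $p(t')\in U$. Cut it into blocks of length $\gamma^{-1/2}$. On a block, $(f,p)$ changes by $O(\gamma^{1/2})$. So the filter states differ from those for $(f,p)$ frozen at the start of the block by $O(\gamma^{1/2})$, plus a bounded term that decays exponentially from the start of the block. The increment of $p$ over the block is therefore
\[
\gamma^{1/2}\big(\text{averaged vector field}+o(1)\big),
\]
uniformly as $\gamma_0\to0$. Over the whole window $f$ changes by at most $2T\gamma_0$, so the field may be evaluated at $f(t')$. This is an Euler scheme on $0\le r\le2T$ with vanishing step and vanishing error. By Gronwall's inequality, for small $\gamma_0$, $p$ stays within $\zeta/4$ of the averaged solution from $p(t')$. In particular $|p|$ never reaches $C$. Reducing $\gamma_0$ further, $p_\star(f(t))$ varies by at most $\zeta/4$ on the window.

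\emph{Induction.} It follows that $|p-p_\star(f)|\le\zeta$ on $[t'+T/\gamma,\,t'+2T/\gamma]\cap[0,t_1)$. In particular $p\in U$ there. Apply this successively at $t'=0,\,T/\gamma,\,2T/\gamma,\dots$.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Choice of constants.} Take a comparator with $\Delta_\circ^2\le\Delta_\nb^2+\eta$, and let $V$ be as in Proposition~\ref{prop:lyap}. Put
\[
\vth_1=\Delta_\nb^2+\nu+2\eta,\qquad \Lambda=\exp(\vth_1/\eta),\qquad
\cQ=\{f\in\cF:\log V(f)\le L+2+S_+\Lambda\}.
\]
The set $\cQ$ is compact and contains $f^\circ$ in its interior. Let $C$ be given by Lemma~\ref{lem:track}. Choose $C_1,C_2$ so that $|P^{-1}\nabla\log V|\le C_1$ and $\|b/f\|_S^2\le C_2|b|^2$ on $\cQ$. Choose $\zeta\in(0,1)$ with
\begin{equation}\label{eq:zeta}
(S_++C_1)\zeta\le S_-\eta,\qquad \zeta+C_2\zeta^2\le\eta .
\end{equation}
Let $T,\gamma_0$ be given by Lemma~\ref{lem:track}, and let $\gamma\le\gamma_0$.

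Let $[0,t_1)$ be the maximal interval on which the solution exists with $f\in\cQ$ and $|p|\le C+1$. Define the adaptation time by $\dot\tau=\veps\gamma(m-\vth)_+$, $\tau(0)=0$. Then
\begin{equation}\label{eq:tau}
\dot f=-\dot\tau\,P(f)^{-1}c,\qquad \vth=\eta\log(1+\eta\tau),\qquad 0\le\dot\tau\le\veps\gamma(C+1).
\end{equation}
Hence there is $\veps_0>0$, independent of $\gamma$, such that two things hold for $\veps\le\veps_0$. First, $|\dot f|\le\gamma_0\gamma$ on $[0,t_1)$, so Lemma~\ref{lem:track} applies. Second, for $t\le T/\gamma$ we have $\vth\le\vth_1$ and $\log V\le L+1$, because $\tau\le\veps T(C+1)$ there. Set $\gamma_\star=\min\{\gamma_0,\veps_0\}$.

\emph{The Lyapunov estimate.} Let $T/\gamma\le t<t_1$. Then $|c-c_\star(f)|\le\zeta$. If $\dot\tau>0$, then also $m_\star(f)\ge m-\zeta>\vth-\zeta$. By Proposition~\ref{prop:lyap} and \eqref{eq:zeta},
\[
\frac d{dt}\log V\le\dot\tau\Big(\rho\,(\vth_1-\eta-\vth+\zeta)+C_1\zeta\Big)\le\dot\tau\,\rho\,(\vth_1-\vth).
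\]
Combining this with the bounds for $t\le T/\gamma$, we obtain for all $t<t_1$
\[
\log V(f(t))\le L+1+\int_0^{\tau(t)}\Big(S_+(\vth_1-\vth)_+-S_-(\vth-\vth_1)_+\Big)\,d\tau .
\]
Substitute $x=(\vth-\vth_1)/\eta$. By \eqref{eq:tau}, $(\vth-\vth_1)\,d\tau=\Lambda\,x\exp(x)\,dx$. Since $\int_{-\infty}^0|x|\exp(x)\,dx=1$,
\begin{equation}\label{eq:budget}
0\le\log V(f(t))\le L+1+S_+\Lambda-S_-\Lambda\int_0^{x(t)_+}r\exp(r)\,dr .
\end{equation}

\emph{Existence.} By \eqref{eq:budget}, $f$ stays in a compact subset of the interior of $\cQ$. By Lemma~\ref{lem:track}, $|p|\le C$ and the filter states are bounded. By \eqref{eq:tau}, $\vth$ is bounded on bounded intervals. Hence $t_1=\infty$.

\emph{Convergence.} Since $\Lambda\ge1$ and $1/S_-\le\kappa$, the integral in \eqref{eq:budget} is at most $\kappa(L+2)$. For $x\ge1$ it equals $1+(x-1)\exp(x)\ge\exp(x-1)$. So $x(t)\le1+\log(\kappa(L+2))$ for all $t$. The nondecreasing function $\vth$ therefore has a limit, and
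\begin{equation}\label{eq:level}
\vth_\infty\le\Delta_\nb^2+\nu+(K-1)\eta .
\end{equation}
By \eqref{eq:tau}, $\tau$ is bounded. Thus $\dot f$ is integrable, and $f$ converges to some $f_\infty\in\cQ$. This proves (i) and (ii).

\emph{The error.} Since $(m-\vth)_+$ is integrable, $\liminf_{t\to\infty}m(t)\le\vth_\infty$. By Lemma~\ref{lem:track}, $m_\star(f_\infty)\le\vth_\infty+\zeta$, that is,
\[
e(f_\infty)^2\le\vth_\infty+\zeta-\int N .
\]
For $t\ge T/\gamma$, Pythagoras' theorem and Lemma~\ref{lem:causal} give
\[
\|H-\hat H_t\|_S^2=\|H-b_\star/f\|_S^2+\|(b-b_\star)/f\|_S^2\le\kappa\,e(f(t))^2+C_2\zeta^2 .
\]
The first inequality in (iii) follows from \eqref{eq:zeta} and $\kappa\ge1$. The second follows from \eqref{eq:level}.

\subsection{Proof of Proposition~\ref{prop:sharp}}

The Hankel matrix of $z^n$ is an $n\times n$ permutation matrix bordered by zeros, so $\sigma_{\nb+1}=1$. Choose $f\in\cF$ with $\hat H\in\cK_f$. Let $a_i$ be the squared norm of the projection of $z^i$ onto $\cK_f$. Then $\sum_{i\ge0}a_i=\dim\cK_f=\nb+1$. Also, $a_i$ is the largest value of $|\langle g,z^i\rangle|^2$ over the unit ball of $\cK_f$. The backward shift $g\mapsto(g-g(0))/z$ maps this ball into itself, so $a_{i+1}\le a_i$. Hence $a_n\le(\nb+1)/(n+1)$, and $\|H-\hat H\|^2\ge1-a_n$.

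\subsection{Proof of Proposition~\ref{prop:fixed}}

For $0<x<1$, the function $k_x=\sqrt{1-x^2}/(1-xz)$ has order one and norm one. For $g\in\cK_f$ we have $\langle g,k_x\rangle=\sqrt{1-x^2}\,g(x)\to0$ as $x\to1$. So the projection $g_x$ of $k_x$ onto the finite dimensional space $\cK_f$ tends to zero uniformly on the circle. Put
\[
H=\frac{k_x-g_x}{\|k_x-g_x\|}.
\]
By Theorem~\ref{thm:aak}, $\sigma_{\nb+1}\le\|g_x\|_\infty/\|k_x-g_x\|\le\lambda$ for $x$ near $1$.

By Lemma~\ref{lem:basic}(i), $H/\ol f\in z^{\nb+1}\cH^2$. Therefore $\langle gH,z^i/f\rangle=\langle gH/\ol f,z^i\rangle=0$ for all $g\in\cK_f$ and $0\le i\le\nb$. This says that $(\xi_y,y)$ is uncorrelated with $(\xi_u,u)$ at lag zero. The two remaining blocks of the covariance are unchanged when $H$ is replaced by $-H$.

\section{Conclusion}

An observer need not match the order of the plant to come with a guarantee. With a broadband stationary input and slow adaptation, matching filtered output covariances moves its poles from any stable initial position to a stable limit. The error of the resulting model is bounded by a model reduction benchmark, plus a noise term that vanishes with two uncorrelated sensors. For flat inputs the benchmark is the first neglected Hankel singular value, with the best possible constant. This gives one answer to the question in \cite{GB1} of how to select $f$: the observer can learn it. Explicit bounds on the gains, the best dependence on $\kappa$, and MIMO models of prescribed McMillan degree remain open.

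\end{document}
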